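# Cycles of universes in Martin-Löf type theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a family of intensional Martin-Löf type theories whose Tarski-style universes contain one another along an arbitrary directed graph. Every universe has strong sums, natural numbers and identity types. Some of them, the Π-universes, are also closed under function types and W-types. If the identity types of each universe eliminate only into that universe, the theory is consistent exactly when no Π-universe contains itself. In particular, two non-cumulative Π-universes may contain each other.

Unrestricted elimination of identity types is allowed under an explicit condition on the graph. The condition admits a cumulative hierarchy together with a self-containing universe that includes the whole hierarchy and is an element of its lowest level. In all these consistent theories, typable terms have normal forms after erasure of annotations.

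Excluded middle changes the criterion. With it, assuming infinitely many inaccessible cardinals, the theory is consistent exactly when no Π-universe lies on any cycle of memberships and inclusions.

## 1. Introduction and Overview

A universe that is closed under dependent function types cannot contain itself. This is Girard's paradox [Gir72, Hur95]. The usual remedy is to arrange universes in a well-founded hierarchy, which forbids all cycles. We ask which cycles actually have to be forbidden.

Our starting point is Weber's lambda-typed system d [Web20]. It has the axiom $\tau:\tau$ and is consistent, because no function type is an element of $\tau$. The stratified calculi of [CW25, SK26] also keep a reflexive axiom, by placing each function type strictly above its domain. All three pay for a cycle by having no level that is closed under function types. This leaves open whether a Martin-Löf universe, with function types, recursion and large elimination, can lie on a cycle.

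It can. Write $U:V$ if $V$ has a code for the type $U$, and $U\subseteq V$ if codes of $U$ can be lifted to $V$. We prove the consistency of

$$U_0:U_1:U_0,$$

where both universes are closed under $\Pi,\Sigma,W,+$ and contain $N$. We also prove the consistency of

$$\tau:U_0\subseteq U_1\subseteq U_2\subseteq\cdots\subseteq\tau,$$

where the $U_i$ form the ordinary cumulative hierarchy and $\tau$ is closed under strong sums and identity types.

Both are instances of a general result. A *diagram* prescribes the memberships and inclusions between universes. It also says which of them are *Π-universes*, and which have *strong identity types*, meaning identity types that eliminate into all types. A universe *sees* the universes included in it, and it sees all universes if it has strong identity types. We show the following for the intensional theory of a diagram.

1. **Normalization and consistency (Theorem 4.10).** Suppose there is no membership cycle of Π-universes in which each sees its predecessor. Then the theory is consistent and erased terms normalize.
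2. **Constructive criterion (Theorem 4.11).** Suppose that no universe has strong identity types, or that membership between Π-universes is always accompanied by inclusion. Then the theory is consistent if and only if no Π-universe contains itself.
3. **Classical criterion (Theorem 4.14).** For every diagram, the theory is consistent with excluded middle if and only if no Π-universe lies on a cycle of memberships and inclusions. The "if" direction assumes inaccessible cardinals.

So both displayed theories refute excluded middle. The constructive case that remains open is described in Section 5.3.

The obstacle to a computability proof is a negative circularity. A code $\Pi X{:}U_1.B$ of $U_0$ should be computable if $B$ is computable for all computable codes $X$ of $U_1$, and symmetrically with $U_0$ and $U_1$ exchanged. We break the circle by giving every value one component for each universe. A code is stored in the component of its own universe, and that component is computed only from components the universe sees. An unseen code can then be replaced by a default without any effect. It follows that the computable codes of $U_0$ can be determined before those of $U_1$ are known.

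Section 2 defines the theories and Section 3 gives examples. The proofs are in Section 4. Section 5 discusses earlier work and the limits of the results.

## 2. Definition

### 2.1 Basic definitions

**Definition 2.1 (Diagram).** A *diagram* $\mathcal D=(S,\le,\varepsilon,F,I)$ consists of

- a set $S$ of *universes*, partially ordered by *inclusion* $\le$;
- a *membership* relation $\varepsilon$ on $S$ such that $r\mathrel\varepsilon s\le t$ implies $r\mathrel\varepsilon t$;
- a set $F\subseteq S$ of *Π-universes*;
- an upward closed set $I\subseteq S$ of universes with *strong identity types*.

The condition on $\varepsilon$ is no restriction, since a code for $r$ in $s$ can be lifted to $t$. We write $r\lhd s$ if $r<s$ or $r=s\in F$.

**Definition 2.2 (Seeing, safety).** A universe $s$ *sees* $r$ if $r\le s$ or $s\in I$. The diagram is *safe* if there is no cycle

$$s_0\mathrel\varepsilon s_1\mathrel\varepsilon\cdots\mathrel\varepsilon s_n=s_0\qquad(n\ge1)$$

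of Π-universes in which each $s_{i+1}$ sees $s_i$.

Seeing is reflexive. It is transitive because $I$ is upward closed.

### 2.2 Reduction and congruence

**Definition 2.3 (Programs).** *Programs* are generated by

$$a::=x\mid\lambda x.a\mid(a\,a)\mid c(\vec a)\mid k(\vec a)\mid e(\vec a;a).$$

Here $c$ ranges over the *data constructors* $\star,\mathsf{zero},\mathsf{succ},\mathsf{inl},\mathsf{inr},\mathsf{pair},\mathsf{sup},\mathsf{refl}$. The letter $k$ ranges over the *code constructors* of Table 1, and $e$ over the *eliminators* $\mathsf{abort},\mathsf{unit},\mathsf{case},\mathsf{split},\mathsf{rec},\mathsf{wrec},\mathsf J$. Reduction is generated, in all positions, by

$$
\begin{aligned}
(\lambda x.a)\,b&\to a[b/x] & \mathsf{unit}(p;\star)&\to p\\
\mathsf{case}(p,q;\mathsf{inl}(a))&\to p\,a & \mathsf{case}(p,q;\mathsf{inr}(a))&\to q\,a\\
\mathsf{split}(p;\mathsf{pair}(a,b))&\to p\,a\,b & \mathsf J(p;\mathsf{refl})&\to p\\
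\mathsf{rec}(p,q;\mathsf{zero})&\to p & \mathsf{rec}(p,q;\mathsf{succ}(a))&\to q\,a\,\mathsf{rec}(p,q;a)
\end{aligned}
$$

$$\mathsf{wrec}(p;\mathsf{sup}(a,f))\to p\,a\,f\,(\lambda y.\mathsf{wrec}(p;f\,y)).$$

The induced congruence is written $=_\lambda$. *Neutral* programs are generated by $n::=x\mid(n\,a)\mid e(\vec a;n)$, where $a$ and $\vec a$ are normal.

The rules are left-linear and do not overlap, so reduction is confluent [KOR93]. Hence a program is congruent to some $c(\vec a)$ for at most one $c$, and then $\vec a$ is determined up to congruence. A neutral program is congruent to no $c(\vec a)$.

### 2.3 Typing

**Definition 2.4 (The theory of a diagram).** The theory $\mathsf M(\mathcal D)$ is based on intensional Martin-Löf type theory [NPS90], with the judgements

$$\Gamma\vdash A\ \mathrm{type},\qquad\Gamma\vdash A\equiv B,\qquad\Gamma\vdash a:A,\qquad\Gamma\vdash a\equiv b:A.$$

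The formers $0,1,N,+,\Sigma,\Pi,W,\mathrm{Id}$ apply to all types, and their dependent eliminators allow arbitrary motives. Identity elimination has the form

$$\frac{\Gamma,y{:}A,z{:}\mathrm{Id}_A(m,y)\vdash C\ \mathrm{type}\qquad\Gamma\vdash p:C[m/y,\mathsf{refl}/z]\qquad\Gamma\vdash q:\mathrm{Id}_A(m,n)}{\Gamma\vdash\mathsf J(p;q):C[n/y,q/z]}.$$

The computation rules are the typed instances of the reductions above. There are no η-rules. Every rule has its presuppositions among its premises.

For each $s\in S$ there is a type $U_s$, and a type $T_s(a)$ for each $a:U_s$. Each row of Table 1 gives two rules. Under the listed premises, the code has type $U_s$, and $T_s$ of the code is judgementally equal to the listed decoding.

| code | condition | premises | decoding |
|---|---|---|---|
| $\hat0_s,\ \hat1_s,\ \hat N_s$ | | | $0,\ 1,\ N$ |
| $\hat U_{r,s}$ | $r\mathrel\varepsilon s$ | | $U_r$ |
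| $\mathsf{up}_{r,s}(a)$ | $r<s$ | $a:U_r$ | $T_r(a)$ |
| $\hat+_s(a,b)$ | | $a,b:U_s$ | $T_s(a)+T_s(b)$ |
| $\hat\Sigma_s(a,b)$ | | $a:U_s,\ b:T_s(a)\to U_s$ | $\Sigma x{:}T_s(a).T_s(b\,x)$ |
| $\hat\Pi_{r,s}(a,b)$ | $r\lhd s$ | $a:U_r,\ b:T_r(a)\to U_s$ | $\Pi x{:}T_r(a).T_s(b\,x)$ |
| $\hat W_s(a,b)$ | $s\in F$ | $a:U_s,\ b:T_s(a)\to U_s$ | $Wx{:}T_s(a).T_s(b\,x)$ |
| $\widehat{\mathrm{Id}}_s(a,m,n)$ | | $a:U_s,\ m,n:T_s(a)$ | $\mathrm{Id}_{T_s(a)}(m,n)$ if $s\in I$ |

*Table 1. The code constructors of the universe $s$.*

For $s\notin I$, the type $E_s(a,m,n):=T_s(\widehat{\mathrm{Id}}_s(a,m,n))$ has no decoding equation. Instead it has the rule $\mathsf{refl}:E_s(a,m,m)$, and the elimination and computation rules for $\mathsf J$ with motives of the form $T_s(d)$, where $d:U_s$. The types $\mathrm{Id}_A(m,n)$ remain available, but they need not have codes in $U_s$.

Terms carry full type annotations, which we do not display. The *erasure* of a term is the program obtained by deleting these annotations. Codes are not erased.

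**Definition 2.5 (Consistency, normalization).** The theory is *consistent* if no closed term has type $0$. It is *normalizing* if the erasure of every term typable in any context has a normal form.

A context is *classical* if all types declared in it have the form $\Pi x_1{:}A_1\ldots\Pi x_n{:}A_n.\,A+(A\to0)$. The theory is *classically consistent* if no term has type $0$ in a classical context.

## 3. Examples

The claims about consistency in this section follow from Theorems 4.10 and 4.14.

### 3.1 Universes containing each other

Take $S=F=\{0,1\}$ with the discrete order and $0\mathrel\varepsilon1\mathrel\varepsilon0$. The diagram is safe for $I=\emptyset$, and also for $I=\{1\}$. Its theory is consistent but not classically consistent. More generally, every directed graph without loops gives a safe diagram with the discrete order, $F=S$ and $I=\emptyset$.

Cumulativity cannot be added to the two-element cycle, because $1\mathrel\varepsilon0<1$ forces $1\mathrel\varepsilon1$.

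### 3.2 A small universe containing a whole hierarchy

The ordinary cumulative hierarchy is the diagram with $S=F=I=\omega$, the usual order, and $i\mathrel\varepsilon j$ for $i<j$. Add a Π-universe $v\notin I$, incomparable with the others, such that $v\mathrel\varepsilon i$ and $i\mathrel\varepsilon v$ for all $i$.

Every membership cycle enters $v$ from a universe that $v$ does not see, so the diagram is safe. Thus $U_0$ can contain a Π-universe which contains every $U_i$.

### 3.3 A small type of all types of the hierarchy

Extend the ordinary hierarchy instead by a greatest element $\tau\in I\setminus F$, with $i\mathrel\varepsilon\tau$ for all $i$ and $\tau\mathrel\varepsilon s$ for all $s$. The Π-universes have no membership cycle among themselves, so the diagram is safe. All identity types are strong.

Every type of every $U_i$ has a code in $U_\tau$, and $U_\tau$ has a code in $U_0$. Moreover $U_\tau$ contains the impredicative product and the impredicative strong sum

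$$\Pi X{:}U_\tau.T_\tau(X),\qquad\Sigma X{:}U_\tau.T_\tau(X).$$

Their codes are $\hat\Pi_{0,\tau}(\hat U_{\tau,0},\lambda X.X)$ and $\hat\Sigma_\tau(\hat U_{\tau,\tau},\lambda X.X)$. The theory is consistent. Since $0<\tau\mathrel\varepsilon0$, it is not classically consistent.

### 3.4 Diagrams without Π-universes

If $F=\emptyset$, the diagram is safe for every choice of $\varepsilon$ and $I$. A single universe with $\tau\mathrel\varepsilon\tau$ is the counterpart of Weber's axiom. Here $\tau$ is also closed under strong sums and identity types, and its elements can be defined by recursion.

Taking $S=\omega$ with the usual order and $\varepsilon=S\times S$ gives a Tarski-style counterpart of the rank hierarchy of [SK26], with the same additions.

## 4. Properties

A derivation mentions only finitely many universes. Restricting a diagram to a subset of $S$ creates no cycles. For the model constructions we may therefore assume that $S$ is finite.

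### 4.1 Values with one component per universe

Let $\Lambda$ be the countable set of congruence classes of programs, with the discrete order. Let $P$ be the power set of $\omega$, ordered by inclusion.

**Definition 4.1 (Values, hiding).** A *value* is an element $v=(\bar v,(v_s)_{s\in S})$ of $D:=\Lambda\times P^S$, which is ordered componentwise. The value $h_sv$ is obtained from $v$ by replacing $v_r$ with $\emptyset$ for every $r$ that $s$ does not see.

By transitivity of seeing,

$$h_rh_s=h_r\quad\text{whenever $s$ sees $r$.}\tag{1}$$

We use the codings of the graph model [Sco76]. Let $d_0,d_1,\ldots$ enumerate the values whose components in $P$ are finite, and let $\langle i,n\rangle$ be a pairing of natural numbers. For continuous $f:D\to P$ put

$$
\begin{aligned}
\mathrm{gr}(f)&=\{\langle i,n\rangle\mid n\in f(d_i)\}, &
\mathrm{ap}(p,v)&=\{n\mid\exists i.\ d_i\sqsubseteq v,\ \langle i,n\rangle\in p\},\\
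[p_1,\ldots,p_m]&=\{\langle i,n\rangle\mid n\in p_i\}, &
\iota(v)&=\{i\mid d_i\sqsubseteq v\}.
\end{aligned}
$$

These operations are continuous, and $\mathrm{ap}(\mathrm{gr}(f),v)=f(v)$. Also $\mathrm{ap}(\emptyset,v)=\emptyset=[\emptyset,\ldots,\emptyset]$. The map $\iota$ is injective, and the entries of a tuple are recovered by $\mathrm{pr}_i(p)=\{n\mid\langle i,n\rangle\in p\}$.

Give each code constructor $k$ a number $\#k$ and put

$$\ulcorner k;v^1,\ldots,v^m\urcorner:=[\{\#k\},\iota(v^1),\ldots,\iota(v^m)].$$

This element of $P$ is nonempty and determines $k$ and the $v^i$.

**Definition 4.2 (Operations on values).** Application and constructors act syntactically on $\Lambda$. On the other components they act by

$$
\begin{aligned}
(u\cdot v)_s&=\mathrm{ap}(u_s,h_sv),\\
c(v^1,\ldots,v^m)_s&=[v^1_s,\ldots,v^m_s],\\
k(v^1,\ldots,v^m)_s&=\begin{cases}\ulcorner k;h_sv^1,\ldots,h_sv^m\urcorner&\text{if $k$ is a code constructor of $s$,}\\\emptyset&\text{otherwise.}\end{cases}
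\end{aligned}
$$

Checking each component with (1) gives

$$h_s\,c(\vec v)=c(h_s\vec v),\qquad(h_su)\cdot v=h_s(u\cdot h_sv).\tag{2}$$

Call $f:D^m\to D$ *admissible* if it is continuous and $f(\vec v)_s=f(h_s\vec v)_s$ for all $s$. By (1), and since $\Lambda$ is discrete, an admissible $f$ satisfies $h_sf(\vec v)=h_sf(h_s\vec v)$. Hence admissible maps are closed under composition. The operations of Definition 4.2 are admissible.

**Lemma 4.3 (Interpretation of programs).** *There is a compositional interpretation $[\![a]\!]_\rho\in D$ of programs, for environments $\rho$ mapping variables to values, which uses the operations of Definition 4.2 and has the following properties.*

1. *The $\Lambda$-component of $[\![a]\!]_\rho$ is obtained by substituting the $\Lambda$-components of $\rho$ into $a$.*
2. *$[\![a]\!]_\rho$ is an admissible function of the values of the free variables of $a$.*
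3. *$[\![a[b/x]]\!]_\rho=[\![a]\!]_{\rho[x:=[\![b]\!]_\rho]}$ and $[\![\lambda x.a]\!]_\rho\cdot v=[\![a]\!]_{\rho[x:=v]}$.*
4. *$a=_\lambda b$ implies $[\![a]\!]_\rho=[\![b]\!]_\rho$.*
5. *If $\bar v$ is the class of a neutral program, then $e(\vec u;v)_s=\emptyset$ for all $e$ and $s$.*

*Proof.* Suppose first that each eliminator has been assigned an admissible operation which acts syntactically on $\Lambda$. Define the $\Lambda$-component of $[\![a]\!]_\rho$ by part 1, and put

$$([\![\lambda x.a]\!]_\rho)_s=\mathrm{gr}\big(v\mapsto([\![a]\!]_{\rho[x:=v]})_s\big).$$

Part 2 and the substitution equation follow by induction on $a$. The $s$-component of $[\![\lambda x.a]\!]_\rho\cdot v$ is that of $[\![a]\!]_{\rho[x:=h_sv]}$. By part 2, this is the $s$-component of $[\![a]\!]_{\rho[x:=v]}$. This proves part 3.

It remains to choose the eliminators. The possible assignments, ordered pointwise, form a directed-complete order. Its least element has all $s$-components empty. From one assignment define another as follows.

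- Suppose $\bar v$ is the class of $c(\vec a)$ and there is a rule $e(\vec p;c(\vec z))\to R$. Let $w^i$ be the value whose $\Lambda$-component is the class of $a_i$ and whose $s$-components are $\mathrm{pr}_i(v_s)$. The new value of $e(\vec u;v)$ is $[\![R]\!]_{[\vec p:=\vec u,\ \vec z:=\vec w]}$, computed with the old assignment.
- In every other case, all $s$-components of $e(\vec u;v)$ are empty.

This is well defined by confluence. The case distinction depends only on $\bar v$, so the new operations are admissible. The construction is monotone, and we take its least fixed point.

Part 5 is immediate. For $v=c(\vec w)$ the construction recovers exactly $\vec w$, so the eliminator rules hold as equations between values. With part 3 this gives part 4. ∎

### 4.2 Decoding

**Definition 4.4 (Candidates).** Let $\mathcal W$ be the set of values $v$ such that $\bar v$ contains a normal program. Let $\mathcal N$ be the set of values $v$ such that $\bar v$ contains a neutral program and all $v_s$ are empty. A *candidate* is a set $X$ with $\mathcal N\subseteq X\subseteq\mathcal W$.

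For candidates $X,X'$ and a family of candidates $Y=(Y_v)_{v\in X}$ put

$$
\begin{aligned}
\mathbf 0&=\mathcal N,\qquad\mathbf 1=\mathcal N\cup\{\star\},\\
X+X'&=\mathcal N\cup\{\mathsf{inl}(v)\mid v\in X\}\cup\{\mathsf{inr}(v)\mid v\in X'\},\\
\Sigma(X,Y)&=\mathcal N\cup\{\mathsf{pair}(v,w)\mid v\in X,\ w\in Y_v\},\\
\Pi(X,Y)&=\{f\in\mathcal W\mid f\cdot v\in Y_v\text{ for all }v\in X\},\\
\mathrm{Eq}(u,v)&=\mathcal N\cup\{\mathsf{refl}\mid u=v\}.
\end{aligned}
$$

Let $\mathbf N$ be the least superset of $\mathcal N$ closed under $\mathsf{zero}$ and $\mathsf{succ}$. Let $W(X,Y)$ be the least $Z\supseteq\mathcal N$ that contains $\mathsf{sup}(v,f)$ whenever $v\in X$, $f\in\mathcal W$, and $f\cdot w\in Z$ for all $w\in Y_v$.

By Definition 4.2 and Lemma 4.3(5),

$$n\cdot v\in\mathcal N\quad\text{and}\quad e(\vec v;n)\in\mathcal N\qquad(n\in\mathcal N,\ \ v,\vec v\in\mathcal W).\tag{3}$$

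It follows that all the sets just defined are candidates.

We first decode relative to a guess at the sets of codes.

**Definition 4.5 (Base, decoding).** A *base* is a family $G=(G_s)_{s\in S}$ with $\emptyset\in G_s\subseteq P$. It determines the candidates

$$B_s^G=\{v\in\mathcal W\mid v_s\in G_s\}.$$

By induction along $<$ we define partial maps $\mathrm{El}_s^G$ from $P$ to candidates, using Table 2. For a value $v$, we abbreviate $\mathrm{El}_s^G(v_s)$ to $\mathrm{El}_s(v)$.

| $p$ | $\mathrm{El}_s^G(p)$ |
|---|---|
| $\emptyset$ | $\mathcal N$ |
| $\ulcorner\hat0_s\urcorner,\ \ulcorner\hat1_s\urcorner,\ \ulcorner\hat N_s\urcorner$ | $\mathbf 0,\ \mathbf 1,\ \mathbf N$ |
| $\ulcorner\hat U_{r,s}\urcorner$ | $B_r^G$ |
| $\ulcorner\mathsf{up}_{r,s};a\urcorner$ | $\mathrm{El}_r(a)$ |
| $\ulcorner\hat+_s;a,b\urcorner$ | $\mathrm{El}_s(a)+\mathrm{El}_s(b)$ |
| $\ulcorner\hat\Sigma_s;a,b\urcorner$ | $\Sigma(\mathrm{El}_s(a),\ v\mapsto\mathrm{El}_s(b\cdot v))$ |
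| $\ulcorner\hat\Pi_{r,s};a,b\urcorner$ | $\Pi(\mathrm{El}_r(a),\ v\mapsto\mathrm{El}_s(b\cdot v))$ |
| $\ulcorner\hat W_s;a,b\urcorner$ | $W(\mathrm{El}_s(a),\ v\mapsto\mathrm{El}_s(b\cdot v))$ |
| $\ulcorner\widehat{\mathrm{Id}}_s;a,m,n\urcorner$ | $\mathrm{Eq}(m,n)$ |

*Table 2. Decoding. The conditions of Table 1 apply, and $a,b,m,n$ range over values.*

- **If $s\in F$,** then $\mathrm{El}_s^G$ is the least *partial* map which has the value in the right column whenever that value is defined. A $\Sigma$, $\Pi$ or $W$ is defined if its first argument is defined and its family is defined on all of that argument. The clauses are monotone under extension of partial maps, so this map is reached by transfinite iteration.
- **If $s\notin F$,** then $\mathrm{El}_s^G$ is the least *total* map, under pointwise inclusion of candidates, which satisfies the table. We use the value $\mathcal N$ if $p$ matches no row, or if its row mentions an undefined $\mathrm{El}_r(a)$ with $r<s$. There are no rows for $\hat\Pi_{s,s}$ or $\hat W_s$. So the right column is monotone in $\mathrm{El}_s^G$, and the map is reached by transfinite iteration from the constant map $\mathcal N$.

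In both cases, the equation in a row holds whenever its right side is defined.

We need a base that reproduces itself, in the sense that $G_s=\operatorname{dom}\mathrm{El}_s^G$. These domains are not monotone in $G$, so a least fixed point is not available. Instead we show that the domain for $s$ depends on only part of $G$.

Fix $s$ and write $h=h_s$. Call two candidates *similar*, written $X\approx X'$, if

$$h[X]\cup h[X']\subseteq X\cap X'.$$

**Lemma 4.6 (Type formers preserve similarity).** *Each of $\mathbf 0,\mathbf 1,\mathbf N,\mathrm{Eq}(u,v)$ is similar to itself, and $+$ preserves similarity.*

*Let $X\approx X'$, and let $Y,Y'$ be families on $X,X'$. Suppose that $Y_v=Y_{hv}$ on $X$, that $Y'_v=Y'_{hv}$ on $X'$, and that $Y_v\approx Y'_v$ on $X\cap X'$. Then $Q(X,Y)\approx Q(X',Y')$ for $Q=\Sigma,\Pi,W$.*

*Proof.* The map $h$ preserves $\mathcal W$, fixes the elements of $\mathcal N$, and commutes with data constructors. This gives the first claims. For the last claim, by symmetry it suffices to show that $h$ maps $Q(X,Y)$ into both sets.

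- *Case $\Sigma$.* Let $v\in X$ and $w\in Y_v=Y_{hv}$. Then $hv\in X\cap X'$ and $hw\in Y_{hv}\cap Y'_{hv}$. So $\mathsf{pair}(hv,hw)$ lies in both sums.
- *Case $\Pi$.* Let $f\in\Pi(X,Y)$ and $v\in X\cup X'$. Then $hv\in X\cap X'$ and $f\cdot hv\in Y_{hv}$. By (2),
$$(hf)\cdot v=h(f\cdot hv)\in Y_{hv}\cap Y'_{hv}.$$
This set is contained in $Y_v$ if $v\in X$, and in $Y'_v$ if $v\in X'$. So $hf$ lies in both products.
- *Case $W$.* Use induction on $\mathsf{sup}(v,f)\in W(X,Y)$. For $w\in Y_{hv}\cup Y'_{hv}$ we have $hw\in Y_{hv}=Y_v$. By the inductive hypothesis, $(hf)\cdot w=h(f\cdot hw)$ lies in both W-sets. Hence so does $\mathsf{sup}(hv,hf)$. ∎

**Lemma 4.7 (Independence of unseen universes).** *Let $G,G'$ be bases with $G_t=G'_t$ for every $t\mathrel\varepsilon s$ that $s$ sees. Then, for every $r\le s$, the maps $\mathrm{El}_r^G$ and $\mathrm{El}_r^{G'}$ have the same domain and similar values.*

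*Proof.* We start with two observations.

First, $B_t^G\approx B_t^{G'}$ for every $t\mathrel\varepsilon s$. If $s$ sees $t$, the two sets are equal and $h$ preserves the $t$-component. Otherwise $(hv)_t=\emptyset$, so $hv$ lies in both sets for every $v\in\mathcal W$. This covers all codes $\hat U_{t,r}$ with $r\le s$, since $t\mathrel\varepsilon r\le s$ implies $t\mathrel\varepsilon s$.

Second, by (1), for $r\le s$ and all values $b,v$,

$$(b\cdot v)_r=\mathrm{ap}(b_r,h_rv)=(b\cdot hv)_r.\tag{4}$$

So all families occurring in the table for $r$ are invariant under $h$, as Lemma 4.6 requires.

Now use induction on $r$ along $<$.

Let $r\in F$. By induction on the stage at which $\mathrm{El}_r^G(p)$ becomes defined, we show that $\mathrm{El}_r^{G'}(p)$ is defined and similar to it. Rows without a family follow from the first observation, the inductive hypotheses and Lemma 4.6.

Consider a row with a family given by $b$. By one of the inductive hypotheses, its first argument has values $X\approx X'$ under $G$ and $G'$. Let $v\in X'$. Then $hv\in X$, so $(b\cdot hv)_r$ was decoded under $G$ at an earlier stage. By (4) and the inductive hypothesis, $(b\cdot v)_r$ is decoded under $G'$ with a similar value. So the family for $G'$ is defined on all of $X'$, and Lemma 4.6 applies. Exchanging $G$ and $G'$ gives equality of the domains.

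Let $r\notin F$. Compare the two transfinite iterations, which both start at $\mathcal N$. By the inductive hypothesis for smaller universes, the default value is used at the same arguments $p$. By Lemma 4.6 and the two observations, successor steps preserve pointwise similarity. Unions at limit steps preserve it as well. Hence the two least fixed points are pointwise similar. ∎

**Lemma 4.8 (Existence of a self-reproducing base).** *If $\mathcal D$ is safe, there is a base $G$ with $G_s=\operatorname{dom}\mathrm{El}_s^G$ for all $s$.*

*Proof.* By safety, $F$ can be listed as $s_1,\ldots,s_n$ so that $i<j$ whenever $s_i\mathrel\varepsilon s_j$ and $s_j$ sees $s_i$.

Let $G^0_t=P$ for all $t$. Obtain $G^j$ from $G^{j-1}$ by replacing the entry at $s_j$ with $\operatorname{dom}\mathrm{El}_{s_j}^{G^{j-1}}$. This domain contains $\emptyset$, so $G^j$ is a base. Put $G=G^n$.

For $s\notin F$, both sides of the required equation are $P$. For $s=s_j$, the bases $G$ and $G^{j-1}$ differ at most at $s_j,\ldots,s_n$. None of these is both a member of $s_j$ and seen by $s_j$. So Lemma 4.7 gives

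$$\operatorname{dom}\mathrm{El}_{s_j}^G=\operatorname{dom}\mathrm{El}_{s_j}^{G^{j-1}}=G_{s_j}.\qquad∎$$

### 4.3 Normalization and consistency

Let $\mathcal D$ be safe and fix $G$ as in Lemma 4.8. A term is interpreted by its erasure. Types receive a partial interpretation by recursion on their syntax:

$$[\![U_s]\!]_\rho=B_s^G,\qquad[\![T_s(a)]\!]_\rho=\mathrm{El}_s([\![a]\!]_\rho),\qquad[\![\mathrm{Id}_A(m,n)]\!]_\rho=\mathrm{Eq}([\![m]\!]_\rho,[\![n]\!]_\rho).$$

The other formers are interpreted by Definition 4.4. The substitution equation of Lemma 4.3 extends to types. We write $\rho\models\Gamma$ if $[\![A]\!]_\rho$ is defined and contains $\rho(x)$ for each $x:A$ in $\Gamma$.

**Lemma 4.9 (Soundness).** *Let $\rho\models\Gamma$.*

1. *If $\Gamma\vdash A\ \mathrm{type}$, then $[\![A]\!]_\rho$ is defined.*
2. *If $\Gamma\vdash A\equiv B$, then $[\![A]\!]_\rho$ and $[\![B]\!]_\rho$ are defined and equal.*
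3. *If $\Gamma\vdash a:A$, then $[\![A]\!]_\rho$ is defined and contains $[\![a]\!]_\rho$.*
4. *If $\Gamma\vdash a\equiv b:A$, then $[\![a]\!]_\rho=[\![b]\!]_\rho$.*

*Proof.* Judgementally equal terms have congruent erasures, so part 4 follows from Lemma 4.3(4). The other parts are proved together by induction on derivations. The structural and congruence rules, conversion, application, and the formation and constructor rules of the ordinary types follow directly from the definitions. We treat the remaining rules.

*Abstraction.* Suppose $[\![b]\!]_{\rho[x:=v]}\in Y_v$ for all $v$ in a candidate $X$. By Lemma 4.3(3), the value $[\![\lambda x.b]\!]_\rho$ sends each $v\in X$ into $Y_v$. To see that it lies in $\mathcal W$, take for $v$ a fresh variable with empty components. This is an element of $\mathcal N\subseteq X$. So the body has a normal form, and hence the abstraction has one.

*Eliminators of $0,1,N,+,\Sigma,W$.* Let $C(v)$ be the interpretation of the motive at $v$, and let $\vec u$ be the values of the branches. We show $e(\vec u;v)\in C(v)$ by induction on the generation of $v$ in Definition 4.4. If $v\in\mathcal N$, this follows from (3). If $v$ is built by a constructor, apply the computation equation, the types of the branches, and the inductive hypothesis for any recursive call.

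For example, let $v=\mathsf{sup}(w,f)\in W(X,Y)$. By the inductive hypothesis, $\mathsf{wrec}(u;f\cdot y)\in C(f\cdot y)$ for all $y\in Y_w$. By the argument for abstraction, the value $g$ of $\lambda y.\mathsf{wrec}(u;f\,y)$ lies in $\Pi(Y_w,\ y\mapsto C(f\cdot y))$. The type of $u$ then gives $\mathsf{wrec}(u;v)=u\cdot w\cdot f\cdot g\in C(v)$.

*Elimination of $\mathrm{Id}$.* A proof in $\mathcal N$ is handled by (3). Otherwise the proof is $\mathsf{refl}$ and the two endpoints have the same value. Then the two instances of the motive coincide, and $\mathsf J$ returns its branch.

*Formation of $T_s(a)$.* If $[\![a]\!]_\rho\in B_s^G$, its $s$-component lies in $G_s=\operatorname{dom}\mathrm{El}_s^G$.

*Codes and decoding equations.* Let $\vec v$ be the values of the arguments of a code constructor $k$ of $s$. They lie in $\mathcal W$, and hence so does $k(\vec v)$. Its $s$-component is $\ulcorner k;h_s\vec v\urcorner$. For values $a,b,v$ and $r\le s$ we have

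$$(h_sa)_r=a_r,\qquad((h_sb)\cdot v)_s=(b\cdot v)_s.$$

So, apart from identity codes, the right side in Table 2 is the interpretation of the decoding in Table 1. It is defined by the inductive hypotheses for the premises. Therefore $k(\vec v)_s\in\operatorname{dom}\mathrm{El}_s^G=G_s$, and the decoding equation holds.

An identity code whose endpoints have values $m,n$ decodes to $\mathrm{Eq}(h_sm,h_sn)$, which is always defined. If $s\in I$, then $h_s$ is the identity map, so the decoding equation holds here too.

*The rules for $E_s$ with $s\notin I$.* The rule for $\mathsf{refl}$ is immediate. In the elimination rule, a proof in $\mathcal N$ is handled by (3). Otherwise the proof is $\mathsf{refl}$ and $h_sm=h_sn$. The motive has the form $T_s(d)$. By Lemma 4.3(2), the values of $d$ at $(m,\mathsf{refl})$ and at $(n,\mathsf{refl})$ have the same $s$-component. Hence they decode to the same candidate, and this candidate contains the value of the branch. ∎

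**Theorem 4.10 (Normalization and consistency).** *If $\mathcal D$ is safe, then $\mathsf M(\mathcal D)$ is normalizing and consistent. The erasure of every closed term of type $N$ reduces to a numeral.*

*Proof.* Let $\rho$ send each variable to itself with empty components. These values lie in every candidate. So $\rho\models\Gamma$ for every well-formed context $\Gamma$, by Lemma 4.9(1) and induction on its length.

If $\Gamma\vdash a:A$, then $[\![a]\!]_\rho\in\mathcal W$, and its $\Lambda$-component is the class of the erasure of $a$. By confluence, the erasure has a normal form.

If $A=0$, that normal form is neutral. If $A=N$, it is an iterated successor of $\mathsf{zero}$ or of a neutral program. Neutral programs have free variables, and reduction introduces none. The claims about closed terms follow. ∎

**Theorem 4.11 (Constructive criterion).** *Suppose that $r\le s$ whenever $r\mathrel\varepsilon s$ with $r\in F$ and $s\in F\cap I$. This holds in particular if $I=\emptyset$. Then $\mathsf M(\mathcal D)$ is consistent if and only if there is no $s\in F$ with $s\mathrel\varepsilon s$. When consistent, it is normalizing.*

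*Proof.* If $s\in F$ and $s\mathrel\varepsilon s$, then $U_s$ has a code for itself and is closed under $\Pi$. Girard's paradox then gives a closed term of type $\Pi X{:}U_s.T_s(X)$ [Hur95]; see [Spi15] for the Tarski-style formulation. Applying it to $\hat0_s$ gives a closed term of type $0$.

Conversely, suppose there is no such $s$. By the hypothesis, a cycle as in Definition 2.2 would satisfy $s_0\le s_1\le\cdots\le s_0$. All its members would be equal, so $s_0\mathrel\varepsilon s_0$. Hence $\mathcal D$ is safe, and Theorem 4.10 applies. ∎

### 4.4 Classical axioms

Write $s\rightsquigarrow t$ if $s\mathrel\varepsilon t$ or $s<t$. With excluded middle, every subset of a type in a universe has a code in that universe. This allows a size argument to travel along $\rightsquigarrow$.

**Lemma 4.12 (A paradox for every cycle).** *If some $c\in F$ lies on a $\rightsquigarrow$-cycle, then $\mathsf M(\mathcal D)$ is not classically consistent.*

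*Proof.* We reason inside the theory with excluded middle. We write $=$ for $\mathrm{Id}$ and $2$ for $1+1$. No identity codes and no function extensionality are used.

Let $X\preceq Y$ be the type of injections from $X$ to $Y$. Every type has decidable equality, and therefore unique identity proofs [Hed98]. It follows that $B(x)\preceq\Sigma y{:}A.B(y)$ for every $x:A$.

We use the following fact twice.

> $(\ast)$ If $V$ is inhabited, $g:V\to Z$, and $i:Z\to A$ is injective, then there is $f:A\to V$ such that every value of $g$ is a value of $g\circ f$.

To define $f(x)$, decide the type $\Sigma w{:}V.\ i(g\,w)=x$. Return the witness if there is one, and a fixed element of $V$ otherwise. Injectivity of $i$ gives $g(f(i(g\,w)))=g\,w$.

Let $\mathrm{Big}(s)$ be the type

$$\Pi a{:}U_c.\ \Sigma z{:}U_s.\ \Sigma b{:}U_c.\ \big(T_s(z)\preceq T_c(b)\big)\times\neg\big(T_s(z)\preceq T_c(a)\big).$$

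*Step 1: $\mathrm{Big}(c)$ holds.* Put $A=T_c(a)$, and let both $z$ and $b$ be the code of $A\to2$. By $(\ast)$ with $g$ the identity, an injection of $A\to2$ into $A$ would give a surjection in the other direction. Diagonalization refutes this.

*Step 2: if $s<t$, then $\mathrm{Big}(s)$ implies $\mathrm{Big}(t)$.* Apply $\mathsf{up}_{s,t}$ to $z$.

*Step 3: if $s\mathrel\varepsilon t$, then $\mathrm{Big}(s)$ implies $\mathrm{Big}(t)$, with witnesses that also satisfy $T_t(z)\preceq U_s$.*

Given $a$, put $A=T_c(a)$. Let $\alpha:2\to U_c$ take the values $\hat0_c$ and $a$. Put $b=\hat W_c(\hat+_c(\hat1_c,\hat1_c),\alpha)$ and $V=T_c(b)$. Then $V$ is inhabited by a leaf, and it has a node $\mathsf{node}(f)$ for each $f:A\to V$.

Define $g:V\to U_s$ and $\beta:V\to U_c$ together by recursion. At $\mathsf{sup}(j,f)$, their values are the two codes obtained by applying $\mathrm{Big}(s)$ to $\hat\Sigma_c(\alpha\,j,\beta\circ f)$. Thus $T_s(g\,w)\preceq T_c(\beta\,w)$ for all $w$.

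For $f:A\to V$ and $x:A$, the type $T_s(g(f\,x))$ therefore injects into $\Sigma y{:}A.T_c(\beta(f\,y))$. The type $T_s(g(\mathsf{node}(f)))$ does not. Hence

$$g(\mathsf{node}(f))\ne g(f\,x).\tag{5}$$

By excluded middle, define $\chi:U_s\to U_t$ to be $\hat1_t$ on the image of $g$ and $\hat0_t$ elsewhere. Put $z=\hat\Sigma_t(\hat U_{s,t},\chi)$ and $Z=T_t(z)$. The first projection injects $Z$ into $U_s$, and $g$ factors through it. Choosing a preimage of each element gives $Z\preceq V=T_c(b)$.

Suppose $Z\preceq A$. By $(\ast)$ there is $f:A\to V$ such that $g\circ f$ takes every value of $g$. In particular it takes the value $g(\mathsf{node}(f))$, contrary to (5). This completes Step 3.

*Conclusion.* Since $<$ has no cycles, the cycle through $c$ contains a membership step. Since $\varepsilon$ is upward closed, we may assume that its last step is $s\mathrel\varepsilon c$. Steps 1–3 give $\mathrm{Big}(s)$. Apply Step 3 with $t=c$ and $a=\hat U_{s,c}$. The resulting type both does and does not inject into $U_s$. ∎

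**Lemma 4.13 (A model in cardinals).** *Assume there are infinitely many inaccessible cardinals. If no Π-universe lies on a $\rightsquigarrow$-cycle, then $\mathsf M(\mathcal D)$ is classically consistent.*

*Proof.* For a finite diagram the conclusion is an arithmetical statement. So we may work in the constructible universe, where GCH and global choice hold and inaccessible cardinals remain inaccessible.

Number the strongly connected components $C_1,\ldots,C_n$ of $\rightsquigarrow$ so that no edge decreases the index. Choose inaccessibles $\kappa_1<\cdots<\kappa_n$. For $s\in C_i$, let $m(s)$ be the number of $r<s$. Let $K_s$ be the set of cardinals $\lambda$ with

$$\lambda<\kappa_i\quad\text{if }s\in F,\qquad\lambda\le\kappa_i^{+m(s)}\quad\text{if }s\notin F.$$

In both cases $K_s$ has cardinality $\kappa_i$. By hypothesis, every edge into a Π-universe comes from an earlier component. Therefore:

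- $r<s$ implies $K_r\subseteq K_s$, and $r\mathrel\varepsilon s$ implies $|K_r|\in K_s$.
- $K_s$ contains all countable cardinals and is closed under sums indexed by its members.
- If $s\in F$, then $K_s$ is closed under products and W-types, by inaccessibility.
- If $r<s\notin F$, then $\mu=\max K_s$ is a successor cardinal above every $\lambda\in K_r$. By GCH, $\mu^\lambda\le\mu$. So $K_s$ is closed under products indexed by members of $K_r$.

Now use the cardinal model of Bauer and Winterhalter [Win20]. Contexts are sets, and types are families of cardinals. Fix a bijection between each set and its cardinal. Interpret each type former, fibre by fibre, as the cardinal of the usual set-theoretic construction. Transport its constructors and eliminator along the fixed bijection. These operations commute with substitution and validate the rules of the ordinary types.

Interpret $U_s$ as $|K_s|$, and $T_s$ as the fixed bijection onto $K_s$. By the closure properties, every decoding in Table 1 denotes a member of $K_s$. Interpret the corresponding code as its unique preimage. Then all decoding equations hold as equalities. Interpret $E_s$ in the same way as $\mathrm{Id}$.

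By choice, every type declared in a classical context is nonempty. The type $0$ is empty, so it has no term in such a context. ∎

**Theorem 4.14 (Classical criterion).** *Assume there are infinitely many inaccessible cardinals. For every diagram $\mathcal D$, the theory $\mathsf M(\mathcal D)$ is classically consistent if and only if no Π-universe lies on a cycle of memberships and inclusions.*

*Proof.* Combine Lemmas 4.12 and 4.13. ∎

## 5. Comparison to other systems and possible extensions

### 5.1 Reflexive and cyclic axioms

Weber [Web20] proves strong normalization of d by assigning a finite norm to each valid expression. His system is lambda-typed and has its own negation operator, so it is not literally a subsystem of ours. We take from it the observation that the effect of $\tau:\tau$ depends on what $\tau$ is closed under.

Chan and Weirich [CW25] prove the consistency of a calculus with type-in-type in which the domains of dependent functions lie at strictly lower levels. Their extension with floating function types is not covered by our results.

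The closest earlier result we know is due to Sokolov and Kuklev [SK26]. They prove strong normalization for a pure type system whose sorts are ranks of function types, and they note that their argument allows arbitrary axioms. They also give a set-theoretic model under GCH. Their system has no primitive data types, and none of its sorts is closed under $\Pi$. It corresponds to the case $F=\emptyset$, where our two criteria agree. We know of no earlier consistency proof for a Martin-Löf theory with a Π-universe on a cycle.

Impredicative strong sums are known to be paradoxical in a universe closed under function types [Coq86]. Section 3.3 shows that they are consistent when the domains of its function types are taken from a cumulative hierarchy below it. This remains so when the hierarchy contains the universe itself.

### 5.2 Methods

The candidates follow Tait's method [Tai67]. The inductive decoding of a Π-universe follows the realizability interpretations of Beeson and Allen [Bee82, All87].

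Computing one component per observer, with defaults for the inputs it may not see, is an idea from information-flow security. It appears there as secure multi-execution [DP10]; see also [SH22] for a semantic account of noninterference. Here the observers are universes, and noninterference is used to solve the non-monotone equations of Lemma 4.8.

The use of well-founded trees in Lemma 4.12 is related to Coquand's paradox of trees [Coq92].

### 5.3 Remaining cases

Theorem 4.10 gives a sufficient condition for all diagrams, but the equivalence in Theorem 4.11 needs its hypothesis on identity types. We have not decided the unsafe diagrams in which no Π-universe contains itself. The simplest is $U_0:U_1:U_0$ with strong identity types in *both* Π-universes. Each universe then sees the other, and Lemma 4.7 gives no independence. By Lemma 4.12, any consistency proof for this theory must allow excluded middle to fail.

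Our normalization result is weak normalization of erased terms. Strong normalization, η-rules and function extensionality are not addressed by the model of Sections 4.1–4.3.

## References

- [All87] S. F. Allen. A non-type-theoretic definition of Martin-Löf's types. *LICS*, 1987.
- [Bee82] M. Beeson. Recursive models for constructive set theories. *Annals of Mathematical Logic* 23, 1982.
- [Coq86] T. Coquand. An analysis of Girard's paradox. *LICS*, 1986.
- [Coq92] T. Coquand. The paradox of trees in type theory. *BIT* 32, 1992.
- [CW25] J. Chan and S. Weirich. Stratified type theory. *ESOP*, 2025. arXiv:2309.12164.
- [DP10] D. Devriese and F. Piessens. Noninterference through secure multi-execution. *IEEE Symposium on Security and Privacy*, 2010.
- [Gir72] J.-Y. Girard. *Interprétation fonctionnelle et élimination des coupures de l'arithmétique d'ordre supérieur*. Thesis, Paris VII, 1972.
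- [Hed98] M. Hedberg. A coherence theorem for Martin-Löf's type theory. *Journal of Functional Programming* 8, 1998.
- [Hur95] A. J. C. Hurkens. A simplification of Girard's paradox. *TLCA*, 1995.
- [KOR93] J. W. Klop, V. van Oostrom and F. van Raamsdonk. Combinatory reduction systems: introduction and survey. *Theoretical Computer Science* 121, 1993.
- [NPS90] B. Nordström, K. Petersson and J. M. Smith. *Programming in Martin-Löf's Type Theory*. Oxford University Press, 1990.
- [Sco76] D. Scott. Data types as lattices. *SIAM Journal on Computing* 5, 1976.
- [SH22] J. Sterling and R. Harper. Sheaf semantics of termination-insensitive noninterference. *FSCD*, 2022. arXiv:2204.09421.
- [SK26] P. Sokolov and A. Kuklev. A sound pure type system with ranks as sorts and Type-in-Type. arXiv:2610.25085, 2026.
- [Spi15] A. Spiwack. Notes on axiomatising Hurkens's paradox. arXiv:1507.04577, 2015.
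- [Tai67] W. W. Tait. Intensional interpretations of functionals of finite type I. *Journal of Symbolic Logic* 32, 1967.
- [Web20] M. Weber. An extended type system with lambda-typed lambda-expressions. *Logical Methods in Computer Science* 16(4:12), 2020. arXiv:1803.10143.
- [Win20] T. Winterhalter. *Formalisation and Meta-Theory of Type Theory*. PhD thesis, Université de Nantes, 2020.
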